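# Critical Smoothness for the Exact Distribution of MAP Estimators in Linear Models with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far the Lipschitz condition can be weakened in the exact density formula of Fessler, Erdoğan, and Wu for maximum *a posteriori* (MAP) estimators. The model is linear with full column rank and Gaussian noise, and the posterior density has a single stationary point, its maximizer. Suppose that the energy function of the prior has an $\alpha$-Hölder gradient on $\mathbb R^n$ and is twice continuously differentiable outside a closed subset of a $d$-dimensional $C^{1,\beta}$ surface, $1\le d<n$. We prove that the formula holds if $\alpha>\alpha_*=\frac dn\cdot\frac{1-\beta}{1+\beta}$. For every $\alpha<\alpha_*$ we construct such a surface and a strongly convex energy function for which the estimate lies on the surface with probability arbitrarily close to one, and so has no density. The case $\alpha=\alpha_*$ remains open for $\beta<1$. We also characterize the closed sets that the estimate avoids under every continuously differentiable energy function of this model, for $n\ge2$: they are the sets covered by countably many graphs of differences of convex functions.**

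***Index Terms*—Bayesian methods, convex functions, Hölder continuity, image restoration, Monge–Ampère measure.**

## I. Introduction

Edge-preserving priors often lack second derivatives on a thin set of images. Fessler, Erdoğan, and Wu [1] derived the exact probability density function (pdf) of the MAP estimator for such priors, provided that the estimate falls in this exceptional set with probability zero. They verified the proviso with Lipschitz conditions. They also noted that their argument ignores the invertibility of the gradient map and makes little use of the flatness of the exceptional set, and they conjectured that these two properties could replace the Lipschitz conditions.

This paper finds the rate at which smoothness of the exceptional set substitutes for smoothness of the prior. If the gradient of the energy function is $\alpha$-Hölder and the exceptional set lies on a $d$-dimensional $C^{1,\beta}$ surface in $\mathbb R^n$, the critical exponent is

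$$\boxed{\alpha_*=\frac dn\cdot\frac{1-\beta}{1+\beta}.}\tag{1}$$

Under the other assumptions of [1], the formula holds above this exponent. Below it, the formula can miss almost all of the probability, even for a strongly convex energy function (Theorem 1). Dimension counting [2, Ch. 2] gives only the sufficient condition $\alpha>d/n$. We also identify the closed exceptional sets that require no Hölder condition (Theorem 2).

The closest statistical work that we know is that of Everink *et al.* [3]. They show that a convex penalty with a locally Lipschitz gradient yields a density, and that kinks can place mass on lower-dimensional sets. They point out that their density result omits differentiable penalties with non-Lipschitz gradients. For the effects of kinks, see also [4] and [5]. Our examples have no kinks.

In analysis, convex $C^{1,\alpha}$ functions whose gradients map a null set onto a set of positive measure are known; see [6]. To our knowledge, the threshold for placing that null set on a $C^{1,\beta}$ surface is new. The sets in Theorem 2 are those of Zajíček's differentiability theorem [7], which Gigli [8] used to characterize the source measures that always admit optimal transport maps.

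## II. Problem

Let $\tilde x\in\mathbb R^n$ be the true image, and let $Y$ be Gaussian with mean $\boldsymbol A\tilde x$ and positive definite covariance $\boldsymbol\Pi$. For a prior proportional to $e^{-R(x)}$, the MAP estimator is

$$\hat X=\arg\min_x\ \tfrac12(Y-\boldsymbol Ax)'\boldsymbol\Pi^{-1}(Y-\boldsymbol Ax)+R(x),\tag{2}$$

where a prime denotes transpose. Define

$$\boldsymbol F=\boldsymbol A'\boldsymbol\Pi^{-1}\boldsymbol A,\qquad Z=\boldsymbol A'\boldsymbol\Pi^{-1}Y,\qquad h(x)=\boldsymbol Fx+\nabla R(x).\tag{3}$$

We write $|E|$ for Lebesgue (outer) measure and $B$ for the closed unit ball. The assumptions of [1] are as follows.

- A1) The columns of $\boldsymbol A$ are linearly independent.
- A2) For every measurement, the objective in (2) has exactly one stationary point, and that point is its global minimizer.
- A3) $R\in C^1(\mathbb R^n)$.
- A4) $R$ is $C^2$ on an open set $\mathcal V$.
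- A5) $|h(\mathcal V^c)|=0$.

Under these assumptions, [1, Th. 2] gives the pdf of $\hat X$ as

$$f(\hat x|\tilde x)=\frac{|\det\nabla h(\hat x)|}{\sqrt{\det(2\pi\boldsymbol F)}}\exp\Big(-\tfrac12(h(\hat x)-\boldsymbol F\tilde x)'\boldsymbol F^{-1}(h(\hat x)-\boldsymbol F\tilde x)\Big)\tag{4}$$

on $\mathcal V$, and zero elsewhere.

Under A1–A3, $h$ is a continuous bijection and $Z=h(\hat X)$. Thus

$$P[\hat X\in E]=P[Z\in h(E)],\qquad Z\sim N(\boldsymbol F\tilde x,\boldsymbol F).\tag{5}$$

Moreover, $h$ is the gradient of $\frac12x'\boldsymbol Fx+R(x)$. This function is convex even if $R$ is not, because by A2 it lies above each of its tangent planes. Under A4, a change of variables shows that (4) describes the distribution on $\mathcal V$ and integrates to $1-P[\hat X\in\mathcal V^c]$. Hence, given A1–A4, condition A5 is necessary as well as sufficient for (4) to be the pdf. We ask when A5 holds automatically.

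*Definition 1:* For $0<\alpha\le1$, a map is $C^{1,\alpha}$ if its derivative is $\alpha$-Hölder on bounded sets; $C^{1,0}$ means $C^1$. A *$d$-dimensional $C^{1,\beta}$ surface* is the graph, in some orthonormal coordinates, of a $C^{1,\beta}$ map $\phi:\mathbb R^d\to\mathbb R^{n-d}$. It is a *hypersurface* if $d=n-1$.

Throughout, $1\le d<n$ and $\alpha,\beta\in[0,1]$. The symbol $\Delta$ denotes the increment of a quantity between two points. The positive constants $c$ and $C$ may change from line to line.

## III. Solution

### A. The Basic Idea

We begin with an informal count. A patch of the surface of diameter $r$ lies within $r^{1+\beta}$ of its tangent plane. Convexity lets the Hölder condition act at this smaller scale, so the normal part of the gradient has a natural resolution $r^\gamma$, where $\gamma=\alpha(1+\beta)$. The tangent plane turns through an angle $r^\beta$ across the patch, which gives a tangential resolution $r^{\beta+\gamma}$.

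Proposition 1 shows that roughly $r^{-d}$ boxes of these dimensions cover the image of the surface. Their total volume is about $r^{n\gamma+d\beta-d}$, and this exponent changes sign at (1). Proposition 2 reverses the count. It cuts the data space into cells of the same dimensions and sends them to separate patches of one surface.

### B. General Gradient Maps

*Proposition 1:* Let $u\in C^{1,\alpha}(\mathbb R^n)$ be convex and let $E$ be a $d$-dimensional $C^{1,\beta}$ surface. If $\alpha>\alpha_*$, then $|\nabla u(E)|=0$.

*Proof:* Lowering $\alpha$ or $\beta$ weakens the smoothness hypotheses. We may therefore assume that $\beta<1$ and $\alpha_*<\alpha\le(1-\beta)/(1+\beta)$. With $\gamma=\alpha(1+\beta)$, this gives

$$\beta+\gamma\le1,\qquad n\gamma+d\beta>d.$$

It suffices to treat the graph over a closed ball $Q\subset\mathbb R^d$ of diameter one. Write $x(t)=(t,\phi(t))$ and $z(t)=\nabla u(x(t))=(\zeta(t),p(t))\in\mathbb R^d\times\mathbb R^{n-d}$.

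*Step 1: A monotonicity inequality.* Let $L$ be a Hölder constant for $\nabla u$ on a sufficiently large ball. For $x_0,x_1\in x(Q)$ with gradients $z_0,z_1$, and for $\|w\|\le\|\Delta x\|$,

$$u(x_0)+z_0'(x_1+w-x_0)\le u(x_1+w)\le u(x_1)+z_1'w+L\|w\|^{1+\alpha}.$$

Take $w$ in the direction of $z_0-z_1$, with length $(\|\Delta z\|/2L)^{1/\alpha}\le\|\Delta x\|$. Adding the same inequality with the points exchanged gives the standard bound

$$c\|\Delta z\|^{1+1/\alpha}\le\Delta z'\Delta x.\tag{6}$$

For $a\in Q$, define the tangential part of the gradient by $\xi_a(t)=\zeta(t)+D\phi(a)'p(t)$. If $a$ and the two parameter values lie within mutual distance $r$, then

$$\Delta z'\Delta x=\Delta\xi_a'\Delta t+\Delta p'(\Delta\phi-D\phi(a)\Delta t)\le\Delta\xi_a'\Delta t+Cr^{1+\beta}\|\Delta p\|.$$

Since $(1+\alpha)(1+\beta)=1+\beta+\gamma$, Young's inequality and (6) yield

$$c\|\Delta p\|^{1+1/\alpha}\le\Delta\xi_a'\Delta t+C_1r^{1+\beta+\gamma}.\tag{7}$$

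*Step 2: Cells.* For a constant $M\ge1$ to be chosen, call $S\subseteq Q$ an *$r$-cell* if

$$\operatorname{diam}S\le r,\qquad \operatorname{diam}\xi_a(S)\le Mr^{\beta+\gamma}\quad\text{for all }a\in S.$$

By (7), such a set has $\operatorname{diam}p(S)\le CM^{\alpha/(1+\alpha)}r^\gamma$. The linear map $(\zeta,p)\mapsto(\xi_a,p)$ preserves volume, so

$$|z(S)|\le C_M\,r^{n\gamma+d\beta}.\tag{8}$$

*Step 3: Subdivision.* Fix $\delta\in(0,1)$. We claim that, for large $M$, every $r$-cell is a union of at most $C_d\delta^{-d}$ sets that are $\delta r$-cells, where $C_d$ depends only on $d$.

Let $S$ be an $r$-cell and fix $a\in S$. Put $\rho=\delta r$ and $T=M\rho^{\beta+\gamma}$, and consider the rescaled Minty coordinate

$$y(t)=\xi_a(t)/T+t/\rho\in\mathbb R^d.$$

Because $\beta+\gamma\le1$, we have $\operatorname{diam}y(S)\le2/\delta$. Split $S$ into at most $C_d\delta^{-d}$ pieces on each of which $y$ has diameter at most $1/4$.

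For two points in one piece, let $e=\Delta\xi_a/T$ and $g=\Delta t/\rho$. Then $\|e+g\|\le1/4$. If $M\ge16C_1\delta^{-2}$, then $C_1r^{1+\beta+\gamma}\le T\rho/16$, and (7) gives $e'g\ge-1/16$. Thus $\|e\|^2+\|g\|^2\le3/16$, so

$$\|\Delta t\|\le\rho/2,\qquad\|\Delta\xi_a\|\le T/2.$$

Applying (7) again gives $\|\Delta p\|\le C(T\rho)^{\alpha/(1+\alpha)}=CM^{\alpha/(1+\alpha)}\rho^\gamma$. For any base point $\bar a$ in the piece,

$$\|\Delta\xi_{\bar a}\|\le T/2+Cr^\beta\|\Delta p\|\le T\big(\tfrac12+C\delta^{-1}M^{-1/(1+\alpha)}\big).$$

Here $C$ is independent of $M$, $r$, and $\delta$. For large $M$ the last expression is at most $T$, which proves the claim.

Now choose $\delta$ so that $C_d\delta^{n\gamma+d\beta-d}<1$. Then choose $M$ so large that the claim holds and $Q$ is a $1$-cell. After $k$ subdivisions, (8) gives

$$|z(Q)|\le C_M\big(C_d\delta^{n\gamma+d\beta-d}\big)^k,$$

which tends to zero. □

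The next construction uses two familiar devices. Random parameters separate the projected points of a low-dimensional set, as in Kaufman's projection argument [9]. A graph is then obtained by extension with zero derivative, as in Whitney's example [10].

*Proposition 2:* Let $\beta>0$, $0<\alpha<\alpha_*$, and $\eta>0$. There are a differentiable convex function $u$ on $\mathbb R^n$ with

$$\|\Delta\nabla u\|\le C(\|\Delta x\|^\alpha+\|\Delta x\|)\tag{9}$$

and a compact subset $K$ of a $d$-dimensional $C^{1,\beta}$ surface such that $\nabla u(K)\subseteq B$ and $|B\setminus\nabla u(K)|<\eta$.

*Proof:* Choose $b>\beta$ so close to $\beta$ that, with $\gamma=\alpha(1+b)$,

$$\kappa\triangleq d-db-n\gamma>0.$$

In particular, $b+\gamma<1$. For $k\ge0$ put

$$r_k=2^{-k},\quad N_k=r_k^\gamma,\quad T_k=r_k^{b+\gamma},\quad\boldsymbol L_k=\operatorname{diag}(T_k^{-1}\boldsymbol I_d,\ N_k^{-1}\boldsymbol I_{n-d}).$$

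Let $\boldsymbol G_k$ be random $n\times n$ matrices such that the entries of all the $\boldsymbol G_k-\boldsymbol I$ are independent and uniform on $[-\frac1{2n},\frac1{2n}]$. Their singular values lie in $[\frac12,\frac32]$. With the floor taken coordinatewise, define

$$q_k(z)=\lfloor\boldsymbol G_k\boldsymbol L_kz\rfloor,\qquad x_k(z)=r_kT_k\boldsymbol L_k\boldsymbol G_k'q_k(z),\qquad x(z)=\sum_{k\ge0}x_k(z).\tag{10}$$

Write $x_k=(t_k,s_k)$ and $x=(t,s)$ in $\mathbb R^d\times\mathbb R^{n-d}$, and let $\pi$ be the projection on the first $d$ coordinates. Then $t_k=r_k\pi\boldsymbol G_k'q_k$, and $s_k$ is $r_k^{1+b}$ times the remaining coordinates of $\boldsymbol G_k'q_k$. The series converges locally uniformly, since $\|x_k(z)\|\le Cr_k(1+\|z\|/T_k)$ and $r_k/T_k$ decays geometrically.

*Step 1: The convex function.* Let $\Theta(y)=\int_0^y\lfloor\tau\rfloor\,d\tau$. This function is convex and nonnegative, and $\lfloor y\rfloor\in\partial\Theta(y)\subseteq[y-1,y]$. Put

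$$v_k(z)=r_kT_k\sum_{i=1}^n\Theta([\boldsymbol G_k\boldsymbol L_kz]_i),\qquad v=\sum_{k\ge0}v_k.$$

We have $x_k(z)\in\partial v_k(z)$ and $0\le v_k(z)\le x_k(z)'z$. Hence $v$ is finite and convex, and $x(z)\in\partial v(z)$. Also $v\ge v_0$, which grows quadratically.

Consider any two pairs $(z,x)$ with $x\in\partial v(z)$ and $\Delta z\ne0$. If $\|\Delta z\|\ge4\sqrt nN_k$, then $y=\boldsymbol G_k\boldsymbol L_kz$ satisfies

$$\|\Delta y\|_\infty\ge\|\Delta z\|/(2\sqrt nN_k)\ge2.$$

By the sum rule, $v$ splits into the term of $v_k$ for the largest coordinate of $\Delta y$ and a convex remainder. Monotonicity of the remainder gives

$$\Delta x'\Delta z\ge r_kT_k\|\Delta y\|_\infty(\|\Delta y\|_\infty-1)\ge\frac{r_kT_k}{8nN_k^2}\|\Delta z\|^2=\frac{N_k^{1/\alpha-1}}{8n}\|\Delta z\|^2.$$

For the smallest admissible $k$, either $k=0$ or $N_k\ge c\|\Delta z\|$. Therefore $\|\Delta x\|\ge c\min(\|\Delta z\|,\|\Delta z\|^{1/\alpha})$.

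Let $u$ be the convex conjugate of $v$. It is finite, and $\partial u=(\partial v)^{-1}$. The last inequality shows that $u$ is differentiable and satisfies (9). Moreover, $\nabla u(x(z))=z$ for every $z$.

*Step 2: The finer levels.* We always have $\|\Delta q_j\|\le\sqrt n+\frac32\|\boldsymbol L_j\Delta z\|$. Suppose that $\|\boldsymbol L_k\Delta z\|\le4\sqrt n$. Then $\|\Delta q_k\|\le7\sqrt n$, and $\|\Delta q_j\|\le CT_k/T_j$ for $j\ge k$. Summing geometric series gives

$$\sum_{j\ge k}\|\Delta t_j\|\le Cr_k,\qquad\sum_{j\ge k}\|\Delta s_j\|\le Cr_k^{1+b}.\tag{11}$$

Define

$$\mathcal U_k(z)=\{w:\|\boldsymbol L_k(w-z)\|\le4\sqrt n\},$$

$$\mathcal D_k(z)=\Big\{\sum_{j>k}\big(t_j(w)-t_j(z)\big):w\in\mathcal U_k(z)\Big\}.$$

The set $\mathcal D_k(z)$ depends only on the $\boldsymbol G_j$ with $j>k$.

For $l>k$, cover $\mathcal U_k(z)$ by boxes with $d$ sides of length $T_l$ and $n-d$ sides of length $N_l$. The number needed is at most

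$$C(T_k/T_l)^d(N_k/N_l)^{n-d}=C2^{(d-\kappa)(l-k)}.$$

On one box, $\sum_{j\ge l}t_j$ varies by at most $Cr_l$, by (11). For each $j$ with $k<j<l$, the box meets at most $C$ of the hyperplanes across which $q_j$ jumps. Since $H$ half-spaces in $\mathbb R^n$ produce at most $(H+1)^n$ membership patterns, $\sum_{k<j<l}t_j$ takes at most $C(l-k)^n$ values on the box. It follows that the $r_l$-neighborhood of $\mathcal D_k(z)$ has $d$-dimensional volume at most

$$C(l-k)^n\,2^{(d-\kappa)(l-k)}\,r_l^d.\tag{12}$$

*Step 3: Separation.* Define $\theta>0$ by $(1+\theta)(1+\beta)=1+b$. For a positive integer $m$, let $l_k=k+\lceil\theta k\rceil+m$. Call $z$ *bad at level $k$* if some nonzero $\iota\in\mathbb Z^n$ with $\|\iota\|\le7\sqrt n$ satisfies

$$\operatorname{dist}\big(-r_k\pi\boldsymbol G_k'\iota,\ \mathcal D_k(z)\big)<r_{l_k}.$$

As a condition on $z$ and the matrices, this defines a projection of a Borel set, so it is measurable.

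For fixed $\iota$, the vector $\pi\boldsymbol G_k'\iota$ is independent of $\mathcal D_k(z)$. Its density is at most $n^d$, as one sees by conditioning on all rows of $\boldsymbol G_k$ except one with $\iota_i\ne0$. By (12), the probability that $z$ is bad at level $k$ is at most

$$C(l_k-k)^n2^{-\kappa(l_k-k)}\le C2^{-\kappa(\theta k+m)/2}.$$

The sum over $k$ tends to zero as $m\to\infty$, uniformly in $z$. By Fubini's theorem, we can fix $m$ and the matrices so that the set $S$ of points of $B$ that are bad at no level satisfies $|B\setminus S|<\eta$.

*Step 4: The surface.* Let $z,w\in S$ be distinct. Since $x(\cdot)$ is one-to-one, there is a first $k$ with $q_k(w)\ne q_k(z)$. We check that $w\in\mathcal U_k(z)$. For $k=0$ this holds because $\|w-z\|\le2$. For $k\ge1$, agreement at level $k-1$ gives $\|\boldsymbol L_{k-1}(w-z)\|\le2\sqrt n$, and $\|\boldsymbol L_k\boldsymbol L_{k-1}^{-1}\|\le2$.

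With $\iota=q_k(w)-q_k(z)$, we therefore have

$$t(w)-t(z)\in r_k\pi\boldsymbol G_k'\iota+\mathcal D_k(z).$$

Since $z$ is not bad, $\|\Delta t\|\ge r_{l_k}\ge2^{-m-1}r_k^{1+\theta}$. By (11), $\|\Delta s\|\le Cr_k^{1+b}$. Hence

$$\|\Delta s\|\le C_m\|\Delta t\|^{1+\beta}.\tag{13}$$

This inequality persists on the closure $K$ of $x(S)$, which is compact. Thus $K$ is the graph of a bounded function on a compact subset of $\mathbb R^d$. By Whitney's extension theorem [11, Ch. VI, Th. 4], a function satisfying (13) extends to a $C^{1,\beta}$ map on $\mathbb R^d$, with derivative zero on the original set. Finally, $S\subseteq\nabla u(K)\subseteq B$. □

### C. General Case for the MAP Estimator

The following lemma, proven in Appendix A, converts a convex function into an energy function for a given measurement model.

*Lemma 1:* Assume A1, and fix $\varepsilon\in(0,1)$ and a bounded set $\mathcal X\subset\mathbb R^n$. There is an $\eta>0$ with the following property. Suppose that a finite convex function $u$ and a compact set $K$ satisfy these conditions.

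- The subgradients of $u$ at any two points within distance two differ by at most a fixed constant.
- $u$ is differentiable at every point of $K$, and $\operatorname{diam}K<\eta$.
- $\nabla u(K)\subseteq B$ and $|B\setminus\nabla u(K)|<\eta$.

Then there is a strongly convex $R\in C^1(\mathbb R^n)$, infinitely differentiable outside $K$, such that $P[\hat X\in K]>1-\varepsilon$ for every $\tilde x\in\mathcal X$. If $u\in C^{1,\alpha}$, then $R\in C^{1,\alpha}$.

*Theorem 1:* Assume A1, let $1\le d<n$ and $\alpha,\beta\in[0,1]$, and define $\alpha_*$ by (1).

a) Let $\alpha>\alpha_*$. If $R\in C^{1,\alpha}$ satisfies A2 and A4, and $\mathcal V^c$ is covered by countably many $d$-dimensional $C^{1,\beta}$ surfaces, then (4) is the pdf of $\hat X$.

b) Let $\alpha<\alpha_*$, let $\varepsilon\in(0,1)$, and let $\mathcal X$ be bounded. There are a compact subset $K$ of a $d$-dimensional $C^{1,\beta}$ surface and a strongly convex $R\in C^{1,\alpha}$, infinitely differentiable outside $K$, such that

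$$P[\hat X\in K]>1-\varepsilon\quad\text{for all }\tilde x\in\mathcal X.$$

For this $R$, A1–A4 hold with $\mathcal V=K^c$, but $\hat X$ has no pdf, and (4) integrates to less than $\varepsilon$ for $\tilde x\in\mathcal X$.

*Proof:* For a), apply Proposition 1 to $u(x)=\frac12x'\boldsymbol Fx+R(x)$ on each surface. This gives A5.

For b), increase $\alpha$ and $\beta$ slightly, if necessary, so that both are positive and $\alpha<\alpha_*$ still holds. Take $\eta$ from Lemma 1, and take $u$ and $K$ from Proposition 2. Replace them by $\lambda u(\cdot/\lambda)$ and $\lambda K$, with $\lambda$ so small that $\operatorname{diam}(\lambda K)<\eta$. This preserves the gradient image, the class of the surface, and the form of (9). Lemma 1 now supplies $R$, and A2 holds by convexity. Since $|K|=0$, the estimator has no pdf. □

## IV. Energy Functions Without a Hölder Condition

When only continuity of the gradient is assumed, we can give an exact description. A *DC hypersurface* is the graph, in some orthonormal coordinates, of a difference of two finite convex functions on $\mathbb R^{n-1}$. Every $C^{1,1}$ hypersurface is covered by countably many of these, since on any ball a $C^{1,1}$ function becomes convex after a quadratic is added. The following theorem is proven in Appendix B.

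*Theorem 2:* Assume A1, let $n\ge2$, and let $E\subseteq\mathbb R^n$ be closed.

a) If $E$ is covered by countably many DC hypersurfaces, then $P[\hat X\in E]=0$ for every $R$ satisfying A2 and A3.

b) Otherwise, for every $\varepsilon\in(0,1)$ and bounded $\mathcal X$, there is a strongly convex $R\in C^1$, infinitely differentiable outside $E$, such that $P[\hat X\in E]>1-\varepsilon$ for all $\tilde x\in\mathcal X$.

Together, the two theorems identify the condition that works for every number of pixels.

*Corollary 1:* Fix $\alpha,\beta\in[0,1]$. Consider models satisfying A1–A4 in which $R\in C^{1,\alpha}$ and $\mathcal V^c$ is covered by countably many $C^{1,\beta}$ hypersurfaces. Formula (4) is the pdf for all such models, in all dimensions $n\ge2$, if and only if

$$(1+\alpha)(1+\beta)\ge2.$$

*Proof:* The condition says that $\alpha\ge(1-\beta)/(1+\beta)$. If it holds and $\beta<1$, Theorem 1a) applies. If $\beta=1$, Theorem 2a) applies. If it fails, Theorem 1b) applies with $d=n-1$ for large $n$. □

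The conjecture in [1] was phrased for energy functions $\sum_k\psi_k(c_k'x)$ with convex $C^1$ potentials. If each $\psi_k$ is $C^2$ outside a closed countable set, then $\mathcal V^c$ lies in countably many hyperplanes, and no Lipschitz condition is needed. The literal wording of the conjecture allows any null set of exceptions, and a classical example refutes that version. Take $n=1$ and $\boldsymbol F=1$, and let $\dot\psi$ be the Cantor function. Then $h(x)=x+\dot\psi(x)$ maps the Cantor set onto a set of measure one.

## V. Simple 2-D Example

Consider two pixels with $\boldsymbol A=\boldsymbol\Pi=\boldsymbol I_2$, and let the exceptional set lie on a curve. For $\alpha<1/2$, the threshold (1) becomes

$$\beta_*=\frac{1-2\alpha}{1+2\alpha}.$$

The generalized Gaussian potential $|t|^{1.1}$ has $\alpha=0.1$, which gives $\beta_*=2/3$. For every convex energy function with this much smoothness, the estimate almost surely misses any given $C^{1,\beta}$ curve with $\beta>2/3$. For each $\beta<2/3$, some energy function that is just as smooth puts the estimate on one $C^{1,\beta}$ curve with probability above $0.99$.

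Theorem 2 also applies to explicit curves. Let $E$ be the graph of an antiderivative of Weierstrass's nowhere differentiable function. If countably many DC curves covered $E$, then by Baire's theorem one of them would contain an arc of $E$. The tangent angle would have bounded variation on that arc, so Weierstrass's function would be differentiable somewhere. Hence some strongly convex $C^1$ energy function puts the estimate on $E$ with probability above $0.99$.

## VI. Conclusion

Under A1–A4, the exponent (1) separates the smoothness classes in which the formula of [1] always holds from those in which it can miss almost all of the probability. Differentiability of a convex prior therefore does not keep the MAP estimate off a $C^1$ surface.

The results have two limitations. We have not decided the case $\alpha=\alpha_*$ when $\beta<1$. Also, the energy functions in Theorems 1b) and 2b) depend on the model, on $\varepsilon$, and on $\mathcal X$, and they are not constructed as finite sums of scalar potentials.

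## Appendix A: Proof of Lemma 1

Choose $\rho$ so that $P[Z\in\rho B]>1-\varepsilon/2$ for all $\tilde x\in\mathcal X$. Take $\eta<|B|$, so that $K$ is nonempty.

We first smooth $u$ outside $K$ by the usual device of mollifying with a variable radius. Let $\omega$ be an even $C^\infty$ probability density supported in $B$, and put

$$\bar u(x,\lambda)=\rho\int u(x+\lambda w)\,\omega(w)\,dw.$$

This function is jointly convex, and it is $C^\infty$ for $\lambda\ne0$. For $x\in K$ it is differentiable at $(x,0)$, with gradient $(\rho\nabla u(x),0)$. For $0<\lambda\le1$,

$$\partial_\lambda\bar u=\frac\rho2\int w'\big[\nabla u(x+\lambda w)-\nabla u(x-\lambda w)\big]\omega(w)\,dw,$$

so the first hypothesis gives $|\partial_\lambda\bar u|\le M$ for some $M>0$.

Choose a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ with zero set $K$ and $\|\nabla^2\chi\|\le1/M$. A sum of bump functions with small coefficients will do. Then $R_1(x)=\bar u(x,\chi(x))$ is differentiable everywhere and $C^\infty$ outside $K$, and $\nabla R_1=\rho\nabla u$ on $K$. Convexity of $\bar u$ and Taylor's formula for $\chi$ give

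$$R_1(x+e)\ge R_1(x)+\nabla R_1(x)'e-\tfrac12\|e\|^2.$$

Fix $x_0\in K$. It follows that

$$R(x)=R_1(x)+\|x-x_0\|^2-x_0'\boldsymbol Fx$$

is strongly convex and differentiable, and hence $C^1$. If $u\in C^{1,\alpha}$, then so are $\bar u$ and $R$.

On $K$ we have $h(x)=z(x)+\boldsymbol W(x-x_0)$, where $z=\rho\nabla u$ and $\boldsymbol W=\boldsymbol F+2\boldsymbol I$. Since $\Delta z'\Delta x\ge0$,

$$\Delta h'\boldsymbol W^{-1}\Delta h\ge\Delta z'\boldsymbol W^{-1}\Delta z.$$

The map $h(x)\mapsto z(x)$ is thus nonexpansive in a Euclidean norm, so it cannot increase volume. Therefore $|h(K)|\ge\rho^n(|B|-\eta)$. Also $h(K)\subseteq(\rho+\eta\|\boldsymbol W\|)B$, and so

$$|\rho B\setminus h(K)|\le(\rho+\eta\|\boldsymbol W\|)^n|B|-\rho^n(|B|-\eta).$$

The right side tends to zero with $\eta$ and does not depend on $u$ or $K$. The density of $Z$ is bounded independently of $\tilde x$. For small $\eta$, (5) now gives the conclusion. □

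## Appendix B: Proof of Theorem 2

We use four published results.

- For a finite convex $w$, the set function $\mu_w(S)=|\partial w(S)|$ is a locally finite Borel measure, and $\mu_{w_1+w_2}\ge\mu_{w_1}$ [12, Ch. 2].
- The points at which a finite convex function is not differentiable are covered by countably many DC hypersurfaces [7].
- On a product of a compact convex set and a convex set, a function that is concave and upper semicontinuous in the first variable and convex in the second satisfies $\max\inf=\inf\max$ [13].
- Every probability measure on $\mathbb R^n$ is the image of the uniform distribution on $B$ under the gradient of a convex function [14].

*Part a).* By (5), it suffices to prove that $|\nabla u(E)|=0$ when $u$ is convex and $C^1$, and $E$ is the graph of $\phi=\phi_1-\phi_2$ over a compact set $Q$, with $\phi_1,\phi_2$ convex. Write $\nabla u(t,\phi(t))=(\zeta(t),p(t))$, where $p$ is scalar. Choose $M$ to bound $|\phi|$ and $|p|$ on $Q$. For $|a|\le M$, define finite convex functions on $\mathbb R^{n-1}$ by

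$$u_a(t)=\min_{|s|\le M}[u(t,s)-as],\qquad g_a=(M+a)\phi_1+(M-a)\phi_2,$$

and let $w=\sup_{|a|\le M}(u_a+g_a)$, which is also finite and convex.

Let $Q_a=\{t\in Q:p(t)=a\}$. For $t\in Q$,

$$u_a(t)+g_a(t)\le u(t,\phi(t))+M(\phi_1(t)+\phi_2(t)),$$

with equality if $t\in Q_a$. Hence $w=u_a+g_a$ on $Q_a$, and $\partial w\supseteq\partial(u_a+g_a)$ there. The tangent plane inequality for $u$ shows that $\zeta(t)\in\partial u_a(t)$ on $Q_a$. In $n-1$ dimensions, it follows that

$$|\zeta(Q_a)|\le\mu_{u_a}(Q_a)\le\mu_{u_a+g_a}(Q_a)\le\mu_w(Q_a).$$

The sets $Q_a$ are disjoint and $\mu_w(Q)<\infty$. Thus $|\zeta(Q_a)|=0$ for all but countably many $a$. The sets $\zeta(Q_a)$ are the horizontal slices of the compact set $\nabla u(E)$, so Fubini's theorem completes the proof.

*Part b).* Take $\eta$ from Lemma 1. Call a set *small* if countably many DC hypersurfaces cover it. Delete from $E$ every rational open ball whose intersection with $E$ is small. The remainder is closed and nonempty, and none of its nonempty relatively open subsets is small. Intersect it with an open ball of diameter less than $\eta$ that meets it, and take the closure $K_0$. This compact subset of $E$ has the same property.

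Let $\mathcal W$ be the set of convex $1$-Lipschitz functions on $\mathbb R^n$ that vanish at the origin. It is convex, and it is compact under locally uniform convergence. With $e_i$ the coordinate vectors, define

$$J(w,x)=\lim_{\tau\downarrow0}\frac1\tau\sum_{i=1}^n\big[w(x+\tau e_i)+w(x-\tau e_i)-2w(x)\big].$$

This quantity lies in $[0,2n]$, is linear in $w$, and vanishes exactly when $w$ is differentiable at $x$.

The limit is decreasing. Hence $\int J(w,x)\,d\nu(x)$ is jointly upper semicontinuous in $w\in\mathcal W$ and in the probability measure $\nu$ on $K_0$, with the weak topology. By compactness of $\mathcal W$,

$$\Lambda(\nu)=\max_{w\in\mathcal W}\int J(w,x)\,d\nu(x)$$

is upper semicontinuous. It is also convex.

Let $O$ be a nonempty relatively open subset of $K_0$. Since $O$ is not small, each $w\in\mathcal W$ is differentiable somewhere in $O$. The minimax theorem gives

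$$\inf\{\Lambda(\nu):\nu\text{ finitely supported in }O\}=\max_{w\in\mathcal W}\inf_{x\in O}J(w,x)=0.$$

Thus every point mass on $K_0$ is a weak limit of measures along which $\Lambda$ tends to zero. By convexity of $\Lambda$, each open set $\{\Lambda<1/j\}$ is dense. Baire's theorem provides a $\nu$ with $\Lambda(\nu)=0$. Every convex $1$-Lipschitz function is then differentiable $\nu$-almost everywhere.

Let $\nabla v$ carry the uniform distribution on $B$ to $\nu$, with $v$ convex, and put

$$u(x)=\sup_{z\in B}[x'z-v(z)].$$

This function is finite, convex, and $1$-Lipschitz, and $z\in\partial u(\nabla v(z))$ for almost every $z\in B$. Choose a compact set $K\subseteq K_0$ of differentiability points of $u$ with $\nu(K)>1-\eta/|B|$. Then $\nabla u(K)$ lies in $B$ and contains almost every $z\in B$ with $\nabla v(z)\in K$. Hence $|B\setminus\nabla u(K)|<\eta$, and Lemma 1 gives the required $R$. □
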